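\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\Zn}{\mathcal{Z}_n^{\Phi}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\db}{\overline{\partial}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title[A short proof of asymptotic normality]{A short proof of asymptotic normality for\\ zeros of Gaussian random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bayraktar's central limit theorem for smooth linear statistics, supported in the bulk, of zeros of weighted Gaussian random polynomials on $\C^m$. The weights may vary with the degree $n$, provided that near the support of the test form they are uniformly strictly plurisubharmonic and have third derivatives of size $O(\sqrt n)$. The only pointwise information about the Bergman kernel that we use is a lower bound of order $n^m$ on the diagonal. Kernel asymptotics, off-diagonal decay and the diagram method are not needed. The proof also yields a rate of convergence.
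\end{abstract}

\maketitle

\section{Introduction}

Fix $\epsilon>0$ and $R>1$, and consider continuous weights $\varphi_n:\C^m\to\R$ with
\begin{equation}\label{growth}
\varphi_n(z)\geq(1+\epsilon)\log|z|\quad\text{for } |z|>R.
\end{equation}
Write $dV$ for Lebesgue measure, $d\mu_n:=e^{-2n\varphi_n}dV$, and $\|\cdot\|_n$ for the norm of $L^2(\mu_n)$. When $n>m/\epsilon$, this Hilbert space contains the space $\pn$ of polynomials of degree at most $n$, whose dimension is $d_n=O(n^m)$. A \textit{Gaussian random polynomial} is a sum
$$f_n=\sum_{j=1}^{d_n}\xi_jP_j,$$
where $\{P_j\}$ is an orthonormal basis of $\pn$ and the $\xi_j$ are independent standard complex Gaussians. Its law is the same for every orthonormal basis. A real test form $\Phi$ of bidegree $(m-1,m-1)$ defines the \textit{linear statistic}
$$\Zn:=\langle[Z_{f_n}],\Phi\rangle,$$
the integral of $\Phi$ over the zero divisor of $f_n$. We measure the distance from a real random variable $Y$ to a standard real Gaussian $\N$ by the Wasserstein distance $d_W(Y,\N)$, which is the supremum of $|\E h(Y)-\E h(\N)|$ over all $1$-Lipschitz functions $h$.

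Sodin and Tsirelson \cite{STr} proved a central limit theorem (CLT) for smooth statistics of zeros of Gaussian analytic functions of one variable. They used moments and diagrams to establish a criterion for normality in terms of the correlation kernel. Shiffman and Zelditch \cite{SZ} verified this criterion for powers of a positive line bundle. Bayraktar \cite{Bay} verified it in the setting above, by proving diagonal asymptotics, near-diagonal asymptotics and off-diagonal decay for the Bergman kernel. The same scheme is followed in \cite{BG} for sequences of line bundles, and Guo's recent CLT in higher codimension \cite{Guo} also rests on a scaling limit, off-diagonal bounds and diagrams. For the Gaussian entire function, Nazarov and Sodin \cite{NS1,NS2} found other approaches, based on almost independence and on clustering.

The purpose of this note is to prove Bayraktar's theorem without any of his three kernel theorems and without the Sodin--Tsirelson criterion. We obtain it in the following form. The bulk $\mathcal B_n$ of $\varphi_n$ is defined in \S2.

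\begin{thm}\label{CLT}
Let $\varphi_n$ be $\mathscr C^3$ weights satisfying \eqref{growth}, and let $U$ be an open set with $U\Subset\mathcal B_n$ for all $n$. Suppose that
\begin{itemize}
\item[(1)] the third order derivatives of $\varphi_n$ are $O(\sqrt n)$, uniformly on $U$;
\item[(2)] $i\partial\db\varphi_n\geq c\,i\partial\db|z|^2$ on $U$, with $c>0$ independent of $n$.
\end{itemize}
Let $\Phi$ be a real $(m-1,m-1)$ form of class $\mathscr C^2$, compactly supported in $U$, with $\partial\db\Phi\not\equiv0$. Then there is a constant $C$ such that, for all large $n$,
\begin{equation}\label{main}
C^{-1}n^{-m}\leq\Var\Zn\leq Cn^{-m}
\quad\text{and}\quad
d_W\Big(\frac{\Zn-\E\Zn}{\sqrt{\Var\Zn}},\,\N\Big)\leq Cn^{-m/8}.
\end{equation}
In particular, the normalized statistics converge in distribution to $\N$.
\end{thm}

This contains \cite[Theorem 1.1]{Bay}. There $\Phi$ is $\mathscr C^3$, the third derivatives are $o(\sqrt n/\log^3n)$ on a ball containing $U$, and one also assumes uniform $\mathscr C^1$ bounds on that ball and an upper bound for $i\partial\db\varphi_n$ on $\overline U$. The same proof covers a single weight of class $\mathscr C^2$, and so gives \cite[Theorem 1.2]{Bay} as well.

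\begin{thm}\label{CLT2}
Suppose that all the $\varphi_n$ equal one $\mathscr C^2$ weight satisfying \eqref{growth}. Then \eqref{main} holds for every real $(m-1,m-1)$ form $\Phi$ of class $\mathscr C^2$ that has compact support in the interior of the bulk and satisfies $\partial\db\Phi\not\equiv0$.
\end{thm}

The idea is as follows. If the Bergman function is at least $n^m/C$, then, by orthonormality alone, the linear map sending the coefficients $(\xi_j)$ to the normalized field $f_n/(\E|f_n|^2)^{1/2}\in L^2(\supp\Phi)$ has norm $O(n^{-m/2})$. Once the logarithm in the Poincar\'e--Lelong formula is smoothed, the statistic is therefore a function of the coefficients with gradient $O(n^{-m/2})$ and Hessian $O(n^{-m})$. By Chatterjee's second order Poincar\'e inequality \cite{Ch}, such a function is nearly Gaussian if its variance is of order $n^{-m}$. We bound the variance from below by computing its covariance with one quadratic form.

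Apart from basic pluripotential theory, the proofs of Theorems \ref{CLT} and \ref{CLT2} quote three classical results, each stated below: H\"ormander's $L^2$ estimate, Mehler's formula and Stein's lemma. The case of Chatterjee's inequality that we need is proved in full.

\section{Bergman function estimates}

The \textit{equilibrium potential} $\varphi_n^e$ is the upper envelope of the plurisubharmonic (psh) functions $u$ on $\C^m$ such that $u\leq\varphi_n$ and $u-\log^+|z|$ is bounded above. It is itself such a function \cite[Appendix B]{ST}. For a $\mathscr C^2$ weight, the \textit{bulk} $\mathcal B_n$ consists of the interior points of the compact set $\{\varphi_n^e=\varphi_n\}$ at which $i\partial\db\varphi_n>0$. The \textit{Bergman function} is
\begin{equation}\label{ext}
B_n(z):=\sum_{j=1}^{d_n}|P_j(z)|^2e^{-2n\varphi_n(z)}
=\max_{p\in\pn\setminus\{0\}}\frac{|p(z)|^2e^{-2n\varphi_n(z)}}{\|p\|_n^2}.
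\end{equation}

In this section the weights are as in Theorem \ref{CLT} or Theorem \ref{CLT2}. In the second case, let $U$ be a neighborhood of $\supp\Phi$ that is relatively compact in the bulk. In both cases there is $c>0$ such that, for all $n$,
\begin{equation}\label{H}
\varphi_n^e=\varphi_n\ \text{ on } U,\qquad \varphi_n-c|z|^2\ \text{ is psh on } U.
\end{equation}
From now on $n$ is large, and $C$ denotes positive constants independent of $n$.

We use H\"ormander's estimate in the following form \cite[Th\'eor\`eme 5.1]{Dem}. Let $\phi$ be psh on $\C^m$, and let $\phi-\theta|z|^2$ be psh on $U$ for some $\theta>0$. If $\alpha$ is a smooth $\db$-closed $(0,1)$ form with compact support in $U$, then $\db u=\alpha$ has a solution with
\begin{equation}\label{hor}
\int_{\C^m}|u|^2e^{-\phi}dV\leq\frac1\theta\int_{\C^m}|\alpha|^2e^{-\phi}dV,
\end{equation}
provided the right side is finite. Following Berman \cite{Ber1,Ber2}, as is also done in \cite{Bay}, we build $\phi$ from the equilibrium potential.

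\begin{lem}\label{dbar}
Let $\tau\leq0$ vanish outside a compact subset of $U$, and suppose that $\tau+cn|z|^2$ is psh. Then for each $v\in\mathscr C_c^\infty(U)$ there is $p\in\pn$ with
$$\int|v-p|^2e^{-\tau}d\mu_n\leq\frac1{cn}\int|\db v|^2e^{-\tau}d\mu_n.$$
\end{lem}

\begin{proof}
We may assume that the right side is finite. Put $\phi:=2n\varphi_n^e+\tau$. By \eqref{H}, $\phi-cn|z|^2$ is psh on $U$. Off the support of $\tau$ we have $\phi=2n\varphi_n^e$, so $\phi$ is psh on $\C^m$. Take $u$ from \eqref{hor} with $\alpha=\db v$ and $\theta=cn$. Then $p:=v-u$ is entire. It satisfies the stated inequality because $\phi\leq2n\varphi_n+\tau$, with equality on $U$.

For large $|z|$ we have $p=-u$, and $\phi-2n\log|z|$ is bounded above. Hence $\int|p|^2(1+|z|^2)^{-n}dV<\infty$. Since monomials are orthogonal on spheres centered at $0$, this forces $\deg p\leq n$.
\end{proof}

We apply the lemma twice. With $\tau=0$, it shows that multiplication by a test function is almost diagonal in a suitable basis.

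\begin{cor}\label{basis}
For each real $\eta\in\mathscr C_c^\infty(U)$ there are an orthonormal basis $\{P_j\}$ of $\pn$ and real numbers $\lambda_j$ such that
$$|\lambda_j|\leq C\quad\text{and}\quad\|(\eta-\lambda_j)P_j\|_n^2\leq C/n\qquad(1\leq j\leq d_n).$$
\end{cor}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\mu_n)$ onto $\pn$. The Toeplitz operator $p\mapsto\Pi(\eta p)$ on $\pn$ is self-adjoint, with norm at most $\sup|\eta|$. Let $\{P_j\}$ be an orthonormal eigenbasis, with eigenvalues $\lambda_j$. Then $\lambda_jP_j$ is the element of $\pn$ nearest to $\eta P_j$. Lemma \ref{dbar} with $\tau=0$ and $v=\eta P_j$ bounds the squared distance by $\sup|\db\eta|^2/(cn)$.
\end{proof}

The second application is the usual construction of a peak function by means of a logarithmic pole. Weights $\tau$ of the kind used here appear in \cite{BO}.

\begin{prop}\label{lower}
For each compact set $K\subset U$ we have $B_n\geq n^m/C$ on $K$.
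\end{prop}

\begin{proof}
Fix $x\in K$. All constants will be uniform in $x$. Put $s(z):=cn|z-x|^2/m$. The ball $\{s\leq1\}$ has radius $O(n^{-1/2})$, so it lies in $U$. On this ball Taylor's formula reads
$$\varphi_n(z)=\operatorname{Re}q(z)+\sum_{j,k}\frac{\partial^2\varphi_n}{\partial z_j\partial\bar z_k}(x)\,(z_j-x_j)\overline{(z_k-x_k)}+O(1/n),$$
where $q$ is a holomorphic polynomial of degree at most two with $q(x)=\varphi_n(x)$. Indeed, the remainder is $O(\sqrt n\,|z-x|^3)$ in Theorem \ref{CLT} and $O(|z-x|^2)$ in Theorem \ref{CLT2}. The Hermitian term is nonnegative, so $h:=e^{nq}$ satisfies
\begin{equation}\label{local}
h(x)=e^{n\varphi_n(x)},\qquad\int_{\{s<1\}}|h|^2d\mu_n\leq Cn^{-m}.
\end{equation}

Let $\tau:=m(\log s+1-s)$ where $s\leq1$, and $\tau:=0$ elsewhere. Then $\tau\leq0$. The function $\tau+cn|z-x|^2$ equals $m(1+\log s)$ for $s\leq1$ and $ms$ for $s\geq1$. It is thus a convex increasing function of $\log s$, and so it is psh. Hence $\tau$ is admissible in Lemma \ref{dbar}.

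Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, and let $v:=\chi(s)h$. The form $\db v$ is supported in $\{\frac14\leq s\leq\frac12\}$, where $e^{-\tau}\leq C$ and $|\db v|^2\leq Cn|h|^2$. By Lemma \ref{dbar} and \eqref{local}, some $p\in\pn$ satisfies
$$\|v-p\|_n^2\leq\int|v-p|^2e^{-\tau}d\mu_n\leq Cn^{-m}.$$
Near $x$, the factor $e^{-\tau}$ is comparable to $|z-x|^{-2m}$, which is not integrable. Therefore $p(x)=v(x)=e^{n\varphi_n(x)}$. Also $\|p\|_n\leq\|v\|_n+\|v-p\|_n\leq Cn^{-m/2}$. Now use \eqref{ext}.
\end{proof}

\begin{rem}
Smoothness of the weights is used only to produce a holomorphic function $h$ satisfying \eqref{local}. The Ohsawa--Takegoshi theorem \cite{OT} does this with no smoothness. It states in particular that if $\phi$ is psh on a ball with center $x$ and radius $r$, then some holomorphic $h$ on the ball has $h(x)=1$ and $\int|h|^2e^{-\phi}dV\leq C_mr^{2m}e^{-\phi(x)}$. If one admits this deeper result, applied to $\phi=2n\varphi_n$, then the conclusion of Theorem \ref{CLT} holds for all continuous weights satisfying \eqref{growth} and \eqref{H}.
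\end{rem}

\section{Asymptotic normality of linear statistics}

We first recall two classical facts; see \cite[Chapters 2 and 3]{NP}. Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\R^N$, and put $\gamma_t:=t\gamma+\sqrt{1-t^2}\,\gamma'$ for $0\leq t\leq1$. For a real function $F$ with $\E F(\gamma)^2<\infty$, let $F_k$ be the part of degree $k$ of its Hermite expansion. \textit{Mehler's formula} states that for two such functions
\begin{equation}\label{mehler}
\E[F(\gamma_t)H(\gamma)]=\sum_{k\geq0}t^k\,\E[F_k(\gamma)H_k(\gamma)].
\end{equation}
\textit{Stein's lemma} states that every integrable real random variable $Y$ satisfies
\begin{equation}\label{stein}
d_W(Y,\N)\leq\sup\big\{|\E[u'(Y)-Yu(Y)]|:\ u\in\mathscr C^1(\R),\ |u'|\leq1\big\}.
\end{equation}
The next lemma and its proof are a simple case of the second order Poincar\'e inequality of Chatterjee \cite{Ch}. Nourdin, Peccati and Reinert \cite{NPR} extended that inequality and applied it to integrals of smooth functions of stationary Gaussian processes.

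\begin{lem}\label{poincare}
Let $F\in\mathscr C^2(\R^N)$ satisfy $|\nabla F|\leq L$ and $\|\nabla^2F\|_{\rm op}\leq M$ everywhere. If $Y=F(\gamma)$ has mean zero, then
$$d_W(Y,\N)\leq|1-\E Y^2|+2LM.$$
\end{lem}

\begin{proof}
For any two $\mathscr C^1$ functions $F,H$ with bounded gradients,
\begin{equation}\label{cov}
\Cov(F(\gamma),H(\gamma))=\int_0^1\E[\nabla F(\gamma_t)\cdot\nabla H(\gamma)]\,dt.
\end{equation}
Indeed, by \eqref{mehler} applied to the partial derivatives, the integrand is $\sum_{k\geq1}kt^{k-1}\E[F_k(\gamma)H_k(\gamma)]$. In particular, $\Var H(\gamma)\leq\sup|\nabla H|^2$. Now put
$$\Gamma(x):=\nabla F(x)\cdot\int_0^1\E\,\nabla F\big(tx+\sqrt{1-t^2}\,\gamma'\big)\,dt.$$
Then $|\nabla\Gamma|\leq2LM$, so $\Var\Gamma(\gamma)\leq(2LM)^2$. For $u$ as in \eqref{stein}, formula \eqref{cov} with $H=u\circ F$ gives $\E[Yu(Y)]=\E[u'(Y)\Gamma(\gamma)]$. The choice $u(y)=y$ shows that $\E\Gamma(\gamma)=\E Y^2$. Hence \eqref{stein} yields
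\[
d_W(Y,\N)\leq\E|1-\Gamma(\gamma)|\leq|1-\E Y^2|+2LM.\qedhere
\]
\end{proof}

Let $(X,\nu)$ be a finite measure space and $\psi:X\to\R$ a bounded measurable function. For each $n$, let $g_1,\dots,g_d$ be measurable complex functions on $X$ with $\sum_j|g_j|^2\equiv1$. Both $d$ and the $g_j$ depend on $n$. Set
$$G_n(x):=\sum_j\xi_jg_j(x),\qquad Z_n:=\int_X\log|G_n|\,\psi\,d\nu.$$
Each $G_n(x)$ has the law of a standard complex Gaussian $\xi$, so $Z_n$ is square integrable. The following criterion replaces that of \cite{STr}.

\begin{thm}\label{crit}
Suppose that there are positive numbers $\beta_n\to0$ such that
\begin{equation}\label{c1}
\int_X\Big|\sum_ja_jg_j\Big|^2d\nu\leq\beta_n|a|^2\quad\text{for all } a\in\C^d,
\end{equation}
\begin{equation}\label{c2}
\Var Z_n\geq\beta_n/C.
\end{equation}
Then $\Var Z_n\leq C\beta_n$, and $W_n:=(Z_n-\E Z_n)/\sqrt{\Var Z_n}$ satisfies $d_W(W_n,\N)\leq C\beta_n^{1/8}$.
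\end{thm}

\begin{proof}
For a radial function $F:\C\to\R$ with $\E F(\xi)^2<\infty$, write $Z(F):=\int_XF(G_n)\psi\,d\nu$. We bound its variance by Hermite expansion, as in \cite{STr}. Let $\rho(x,y):=\sum_jg_j(x)\overline{g_j(y)}$. After multiplying $G_n(y)$ by a constant of modulus one, which does not change $F(G_n(y))$, the pair $\sqrt2\,(G_n(x),G_n(y))$ has the law of $(\gamma,\gamma_t)$ with $N=2$ and $t=|\rho(x,y)|$. An even function has no Hermite component of degree one, so \eqref{mehler} gives
$$0\leq\Cov\big(F(G_n(x)),F(G_n(y))\big)\leq|\rho(x,y)|^2\,\E F(\xi)^2.$$
By \eqref{c1} with $a_j=\overline{g_j(y)}$, we have $\int_X|\rho(x,y)|^2d\nu(x)\leq\beta_n$ for every $y$. Therefore
\begin{equation}\label{var}
\Var Z(F)\leq C\beta_n\,\E F(\xi)^2.
\end{equation}
Taking $F=\log|\cdot|$ proves the first assertion.

For $0<\delta\leq1$, put
$$\ell_\delta(\zeta):=\tfrac12\log(|\zeta|^2+\delta^2),\qquad
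Y:=\frac{Z(\ell_\delta)-\E Z(\ell_\delta)}{\sqrt{\Var Z_n}}.$$
The constants below do not depend on $\delta$. Since $|\xi|^2$ has density $e^{-t}\leq1$,
$$\E\big(\ell_\delta(\xi)-\log|\xi|\big)^2\leq\frac14\int_0^\infty\log^2(1+\delta^2/t)\,dt=C\delta^2.$$
So \eqref{var} and \eqref{c2} give $\E(W_n-Y)^2\leq C\delta^2$. As $\E W_n^2=1$, it follows that $|1-\E Y^2|\leq C\delta$.

Now regard $Z(\ell_\delta)$ as a smooth function of the coefficient vector $(\xi_j)\in\C^d=\R^{2d}$. We have $|\nabla\ell_\delta|\leq\delta^{-1}$ and $\|\nabla^2\ell_\delta\|_{\rm op}\leq\delta^{-2}$. By \eqref{c1}, the real directional derivatives along any unit vector $a\in\C^d$ satisfy
\begin{align*}
|\partial_aZ(\ell_\delta)|&\leq\delta^{-1}\int_X\Big|\sum_ja_jg_j\Big|\,|\psi|\,d\nu\leq C\delta^{-1}\beta_n^{1/2},\\
|\partial_a^2Z(\ell_\delta)|&\leq\delta^{-2}\int_X\Big|\sum_ja_jg_j\Big|^2|\psi|\,d\nu\leq C\delta^{-2}\beta_n.
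\end{align*}
In view of \eqref{c2}, Lemma \ref{poincare} applies to $Y$ with $\gamma=\sqrt2\,(\xi_j)$, $L=C\delta^{-1}$ and $M=C\delta^{-2}\beta_n^{1/2}$. Thus
$$d_W(W_n,\N)\leq\E|W_n-Y|+d_W(Y,\N)\leq C\big(\delta+\delta^{-3}\beta_n^{1/2}\big).$$
Choose $\delta=\beta_n^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{CLT} and \ref{CLT2}]
Write $\frac i\pi\partial\db\Phi=\psi\,dV$. The function $\psi$ is real, continuous, not identically zero, and supported in $X:=\supp\Phi$. Fix a real $\eta\in\mathscr C_c^\infty(U)$ with $\int\psi\eta\,dV=1$. Since the law of $f_n$ does not depend on the basis, we may use the basis $\{P_j\}$ that Corollary \ref{basis} attaches to $\eta$. Let $\nu$ be Lebesgue measure on $X$, and put
$$g_j:=P_je^{-n\varphi_n}B_n^{-1/2}.$$
By the Poincar\'e--Lelong formula, $\Zn=\int_X\log|f_n|\,\psi\,dV$. This differs from $Z_n$ by a deterministic constant. It therefore suffices to check \eqref{c1} and \eqref{c2} with $\beta_n$ a constant multiple of $n^{-m}$.

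By Proposition \ref{lower}, we can choose this multiple so that $1/B_n\leq\beta_n$ on $X$. Then \eqref{c1} follows from orthonormality:
$$\int_X\Big|\sum_ja_jg_j\Big|^2dV\leq\beta_n\Big\|\sum_ja_jP_j\Big\|_n^2=\beta_n|a|^2.$$

As in \cite{STr,NS1}, the lower bound for the variance comes from the Hermite component of degree two. We detect it by testing against
$$Q:=\sum_j\lambda_j|\xi_j|^2,\qquad\Var Q=\sum_j\lambda_j^2\leq Cn^m.$$
(This is the mass statistic $\int\eta|f_n|^2d\mu_n$, whose fluctuations are studied in \cite{BB}.) For fixed $z\in X$, the centered Gaussian $\xi_j-\overline{g_j(z)}G_n(z)$ is independent of $G_n(z)$. Hence
$$\Cov\big(\log|G_n(z)|,|\xi_j|^2\big)=|g_j(z)|^2\Cov\big(\log|\xi|,|\xi|^2\big)=\tfrac12|g_j(z)|^2,$$
where we used $\int_0^\infty(t-1)e^{-t}\log t\,dt=1$. Since $\sum_j|g_j|^2=1$, we obtain
$$2\Cov(Z_n,Q)=\int_X\psi\sum_j\lambda_j|g_j|^2dV=1-\int_X\psi\sum_j(\eta-\lambda_j)|g_j|^2dV.$$
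By the Cauchy--Schwarz inequality and Corollary \ref{basis}, the square of the last integral is at most
$$\int_X\psi^2dV\cdot\sum_j\int_X(\eta-\lambda_j)^2|g_j|^2dV
\leq C\beta_n\sum_j\|(\eta-\lambda_j)P_j\|_n^2\leq\frac{C\beta_nd_n}{n}\leq\frac Cn.$$
So $\Cov(Z_n,Q)\geq\frac14$ for large $n$, and
$$\Var Z_n\geq\frac{\Cov(Z_n,Q)^2}{\Var Q}\geq\frac{n^{-m}}{C}.$$
This is \eqref{c2}, and Theorem \ref{crit} gives \eqref{main}.
\end{proof}

\end{document}
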